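# Sharp Lower Bounds for Learning Positive Functions from Pseudo-Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent learns a positive function from directions that are only positively correlated with the gradient. Its analysis makes no use of convexity, which suggests that better algorithms might exist for convex objectives. We show that, for black-box optimization over $\mathcal L_2[0,1]$, not even the leading constants can be improved.

Let the dual objective be $L$-smooth with initial gap at most $\Delta$. Let the pseudo-gradients satisfy the moment conditions of Yang, Wang, Kiyavash and He, with $c_1,c_2>0$ and $c_3^2\ge4c_1$. Under a Polyak-Łojasiewicz condition with constant $\gamma$, the minimax error after $k\to\infty$ queries is $(1+o(1))Lc_2^2/(2\gamma^2c_1^2k)$. Without that condition, the minimax value of their stationarity measure is $(1+o(1))c_2\sqrt{2L\Delta/k}$. Pseudo mirror descent attains both with suitable step sizes. The lower bounds cover all randomized algorithms, in both the Hilbert and the entropic geometry. They hold even when the dual objective is convex and the oracle is deterministic.

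## 1 Introduction

Estimating the intensity of a point process is one of many tasks of the form
$$\min_{x\in\mathcal H_+}f(x),$$
where $\mathcal H_+$ is the positive cone of a function space. Yang et al. [2019] solve such problems without projections by updating the dual variable $\theta=\nabla\Phi(x)$ of a mirror map $\Phi$:
$$\theta^{(k+1)}=\theta^{(k)}-\eta_kg^{(k+1)}.\tag{1}$$
Here $g^{(k+1)}$ is a *pseudo-gradient* [Poljak and Tsypkin, 1973]: its mean makes an acute angle with the gradient of the dual objective $f_\Phi=f\circ\nabla\Phi^*$. Their Theorem 5 bounds a stationarity measure by $\mathcal O(\log k/\sqrt k)$. Their Theorem 6 bounds the error by $Lc_2^2/(2\gamma^2c_1^2k)$ under a Polyak-Łojasiewicz (PL) condition.

With unbiased gradients in a Hilbert space, convexity improves both rates substantially. On strongly convex objectives, averaging removes a factor $L/\gamma$ from the second bound [Stich, 2019]. On convex objectives with bounded variance, the cost of an $\varepsilon$-stationary point drops from $\varepsilon^{-4}$ to $\tilde{\mathcal O}(\varepsilon^{-2})$ [Foster et al., 2019]. The dual Poisson likelihood is convex, so the following question is natural.

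*Can any algorithm that sees only pseudo-gradients use convexity to outperform pseudo mirror descent?*

### 1.1 Our Contribution

We work on $\mathcal L_2[0,1]$ and assume $c_3^2\ge4c_1$ throughout.

**Exact constants.** When $c_2>0$, the answer is asymptotically negative in the worst case. The bound in Theorem 6 of Yang et al. is the minimax error to leading order, including the factor $1/2$ (Corollary 2). We also find the exact minimax constant for the quantity in their Theorem 5 (Theorem 3). The hard dual objectives are convex, and they are strongly convex in the Hilbert geometry.

**A nonasymptotic formula.** Theorem 1 determines the query complexity in all parameters, up to a factor $1-\mathcal O(\sqrt\delta\,\log(eL/\gamma))$. Here $\delta$ is the cosine that the oracle must guarantee at the initial error level, and the bound is informative when $\delta$ is small.

**Sampling noise.** If $\sqrt{c_1}/c_3$ is small compared with $\log^{-2}(eL/\gamma)$, the formula persists on convex quadratics, even when $c_2$ accounts only for zero-mean noise (Theorem 4).

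### 1.2 Related Work

**Upper bounds.** Our upper bounds tune the step sizes in the arguments of Poljak and Tsypkin [1973], Ghadimi and Lan [2013], Karimi et al. [2016] and Yang et al. [2019]. Bottou et al. [2018] and Demidovich et al. [2023] study related moment conditions. Our contribution is the lower bounds.

**Lower bounds.** Arjevani et al. [2023] prove the $\varepsilon^{-4}$ lower bound for unbiased oracles. Yue et al. [2023] and Masiha et al. [2026] treat PL-type classes. These results allow nonconvex objectives and leave the constants undetermined. Drori and Shamir [2020] obtain $\varepsilon^{-4}$ on convex objectives, but only for stochastic gradient descent. Exact minimax values are known for exact gradients [Drori and Taylor, 2022]. The closest work on biased oracles is that of Vasin and Gasnikov [2026], who show that relative gradient errors degrade acceleration on quadratics. Their model corresponds to $c_2=0$, where the $1/k$ and $1/\sqrt k$ noise terms studied here are absent.

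**Techniques.** Revealing one coordinate per query is classical [Nesterov, 2004]. Ignoring nearly orthogonal components in order to handle randomized algorithms follows Woodworth and Srebro [2016]. The random masking in Theorem 4 comes from Arjevani et al. [2023]. Our Hessian is modeled on the power weights of Babenko [1948], and Lemma 5(iii) adapts the argument of Helson and Szegő [1960].

## 2 Learning from Pseudo-Gradients

### 2.1 Pseudo-Gradient Oracles

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal H=\mathcal L_2[0,1]$. We consider two pairs of dual norms.

- **Hilbert geometry:** $\|\cdot\|_\sharp=\|\cdot\|_{\sharp,*}=\|\cdot\|$. An example that preserves positivity is $\nabla\Phi^*(\theta)=\log(1+e^\theta)$.
- **Entropic geometry:** $\|\cdot\|_\sharp=\|\cdot\|_{\mathcal L_1}$ and $\|\cdot\|_{\sharp,*}=\|\cdot\|_\infty$. This corresponds to $\Phi(x)=\langle x,\log x-1\rangle$, the choice used for point processes.

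Write $F=f_\Phi$ and $F^*=\inf F$. The constant $L$ below is $M\mu^{-1}$ in the notation of Yang et al.

**Assumption 1.** $\|\nabla F(\theta)-\nabla F(\theta')\|_\sharp\le L\|\theta-\theta'\|_{\sharp,*}$ for all $\theta,\theta'$, and $F(0)-F^*\le\Delta$.

**Assumption 2.** $\|\nabla F(\theta)\|^2\ge2\gamma(F(\theta)-F^*)$ for all $\theta$, where $0<\gamma\le L$.

An *oracle* answers a query $\theta$ with a random function $g(\theta)$, using fresh randomness at each call. Let $\bar g(\theta)$ be its mean. The oracle is *admissible* if, at every $\theta$,
$$\langle\nabla F,\bar g\rangle\ge c_1\|\nabla F\|^2,\qquad \mathbb E\|g\|_{\sharp,*}^2\le c_2^2+c_3^2\langle\nabla F,\bar g\rangle.\tag{2}$$
These are the conditions of Yang et al., imposed pointwise. We assume $c_1>0$, $c_2\ge0$ and $c_3^2\ge4c_1$. When $\nabla F$ is unbounded, (2) already forces $c_3^2\ge c_1$.

An *algorithm* knows all the constants, makes $k$ queries, and returns a point. Each query, and the output, is an arbitrary measurable function of a random seed and the earlier answers. Function values are not observed.

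Define
$$\Lambda(G)=\sqrt{c_2^2+c_1c_3^2G^2},\qquad \sigma(G)=\frac{c_1G^2}{\Lambda(G)},\qquad\sigma(0)=0.$$
The ratio $\sigma(G)/G$ is nondecreasing and at most $\sqrt{c_1}/c_3\le1/2$. The ratio $\sigma(G)/G^2$ is nonincreasing. We use these facts without further comment.

The quantity $\sigma$ is the slope that a direction needs in order to be rescaled into an admissible answer:
$$\|d\|_{\sharp,*}\le1,\quad\|\nabla F\|\le\bar G,\quad\langle d,\nabla F\rangle\ge\sigma(\bar G)\quad\Longrightarrow\quad g=\Lambda(\bar G)d\ \text{ satisfies (2).}\tag{3}$$
Indeed, $\langle g,\nabla F\rangle\ge c_1\bar G^2$ and $\|g\|_{\sharp,*}^2\le c_2^2+c_3^2c_1\bar G^2$.

### 2.2 Main Results

All four results hold in both geometries. Let $N^*(\varepsilon)$ be the least $k$ for which some algorithm has expected error at most $\varepsilon$, for every $F$ satisfying Assumptions 1 and 2 and every admissible oracle. Put
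$$N(\varepsilon)=\frac{Lc_2^2}{2\gamma^2c_1^2}\Big(\frac1\varepsilon-\frac1\Delta\Big)+\frac{Lc_3^2}{\gamma c_1}\log\frac\Delta\varepsilon,\qquad \ell=2+\log\frac L\gamma .$$

**Theorem 1.** *Let $0<\varepsilon<\Delta$ and $\delta=\sigma(\sqrt{2\gamma\Delta})/\sqrt{2\gamma\Delta}$. Then*
$$(1-100\,\ell\sqrt\delta)\,N(\varepsilon)\le N^*(\varepsilon)\le\lceil N(\varepsilon)\rceil .$$
*Iteration (1) attains the upper bound. The lower bound holds even if the oracle is deterministic and $F$ is convex. In the Hilbert geometry, $F$ can be taken $\gamma$-strongly convex.*

When $c_2>0$, we have $\delta\le c_1\sqrt{2\gamma\Delta}/c_2$. The two bounds therefore meet at small error levels, whatever the condition number.

**Corollary 2.** *Fix all constants, with $c_2>0$. Let $R_k$ be the minimax expected error after $k$ queries under Assumptions 1 and 2. Then*
$$\lim_{k\to\infty}kR_k=\frac{Lc_2^2}{2\gamma^2c_1^2}.$$
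*The limit is unchanged under the restrictions on $F$ and the oracle listed in Theorem 1.*

Next we drop the PL condition.

**Theorem 3.** *Fix all constants, with $c_2>0$, and impose only Assumption 1 on $F$. Let $S_k$ be the minimax value of $\mathbb E\langle\nabla F,\bar g\rangle$ at the output, after $k$ queries to an admissible oracle. Then*
$$\lim_{k\to\infty}\sqrt k\,S_k=c_2\sqrt{2L\Delta}.$$
*The same holds for the criterion $c_1\mathbb E\|\nabla F\|^2$. Both limits are unchanged if the oracle is deterministic and $F$ is convex. They are attained by a uniformly random iterate of (1), with a constant step size that depends on $k$.*

The oracles behind these results spend $c_2$ on bias. In applications $c_2$ usually measures sampling noise, and the last theorem covers that case.

**Theorem 4.** *Let $0<\varepsilon<\Delta$ and $\delta=\sqrt{c_1}/c_3$. Restrict $F$ to convex quadratics that satisfy Assumptions 1 and 2 and, in the Hilbert geometry, are $\gamma$-strongly convex. Restrict the admissible oracles by*
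$$\|\bar g\|_{\sharp,*}^2\le c_3^2\langle\nabla F,\bar g\rangle,\qquad\mathbb E\|g-\bar g\|_{\sharp,*}^2\le c_2^2 .$$
*Expected error $\varepsilon$ still requires at least $(1-100\,\ell\sqrt\delta)N(\varepsilon)$ queries.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix E.

## 3 The Hard Instance

The analysis of (1) is tight when gradients see curvature $\gamma$ and pseudo-gradients see curvature $L$. We arrange both with a convolution operator whose symbol is close to $L$, except in a narrow band around frequency zero, where it falls to $\gamma$. A single coordinate then has curvature close to $L$. The undiscovered part of the solution varies slowly across coordinates, so it has curvature close to $\gamma$.

Dividing $F$, $g$, $\gamma$, $\Delta$, $\varepsilon$ and $c_2$ by $L$, we assume $L=1$ in this section and in Appendices B–E.

### 3.1 The Objective

Fix $\varepsilon_0>0$ and $\omega\ge0$. A positive $\omega$ is needed only for Theorem 3. Set
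$$\Gamma_0=\omega+\sqrt{2\gamma\varepsilon_0},\qquad\delta=\sigma(\Gamma_0)/\Gamma_0,\qquad\alpha=\ell\sqrt\delta,$$
and suppose that $\alpha\le1/100$. For $t\ge0$, define
$$\Gamma_t=\omega+\sqrt{2\gamma\varepsilon_t},\qquad w_{t+1}=\min\{(1+20\alpha)\sigma(\Gamma_t),\sqrt{2\varepsilon_t}\},\qquad\varepsilon_{t+1}=\varepsilon_t-\tfrac12w_{t+1}^2,\tag{4}$$
and let $w_s=0$ for $s\le0$. Then $w_1\ge w_2\ge\cdots$ and $w_{t+1}\le1.2\,\delta\Gamma_t$. Moreover $\varepsilon_t\downarrow0$, so $\sum_{s>t}w_s^2=2\varepsilon_t$.

Let $|\cdot|$ denote the norm of $\ell_2(\mathbb Z)$. Write $v_{\le t}$ and $v_{>t}$ for the truncations of a sequence $v$, and let $V_t=\{v:v_{>t}=0\}$. We identify $v$ with the function $\sum_sv_sz^s$ on the unit circle, which carries its uniform probability measure. Put $\beta=1-1/\ell$, $a=\gamma^{1/\beta}$, and
$$\psi(z)=\frac{(1-z)+a\delta(1+z)}{(1-z)+\delta(1+z)},\qquad r(z)=\psi(z)^{\beta/2}.$$
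The map $\psi$ sends the closed unit disc onto the disc with diameter $[a,1]$. Thus $r$ and $1/r$ are analytic near the closed unit disc and have real Taylor coefficients. Also $\gamma\le|r(z)|^2\le1$ and $r(1)=\sqrt\gamma$.

Let $R$ be multiplication by $r$, and let $A=RR^\top$. Then $\gamma I\preceq A\preceq I$, and $R^\top$ maps each $V_t$ onto itself. For $\lambda\ge0$, let $A_\lambda$ be the multiplier
$$A_\lambda=\gamma+\frac{A-\gamma}{1+\lambda(A-\gamma)}.$$

**Lemma 5.** *The following estimates hold.*

*(i) The Taylor coefficients $b_j$ of $1/r$ satisfy $b_0\ge1$ and $\sum_{j\ge0}b_j^2\le1+\ell\delta$.*

*(ii) The function $\tilde r=(r-\sqrt\gamma)/(1-z)$ has norm at most $2\sqrt{\ell/\delta}$.*

*(iii) For all $\lambda\ge0$ and $v\in V_t$, we have $|A_\lambda v|\le2\ell\,|(A_\lambda v)_{\le t}|$.*

The proof is in Appendix B. Now let $\xi^*=(R^\top)^{-1}w$ and $B=10\ell\Gamma_0$, and define
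$$F_0(\xi)=\frac\gamma2|\xi-\xi^*|^2+\Psi(\xi-\xi^*),\qquad\Psi(v)=\min_{v'}\Big\{\tfrac12\langle v-v',(A-\gamma)(v-v')\rangle+B|v'|\Big\}.$$
Near $\xi^*$, this is the quadratic with Hessian $A$. The Lipschitz envelope $\Psi$ keeps distant queries from being informative.

**Proposition 6.** *The function $F_0$ is $1$-smooth and $\gamma$-strongly convex, with $\min F_0=0$, $F_0(0)=\varepsilon_0$ and $\min_{V_t}F_0=\varepsilon_t$.*

*Suppose $\varepsilon_{t+1}>0$ and $\xi\in V_t$. Let $y=\nabla F_0(\xi)$, let $p$ be any number with $p\ge|y_{\le t}|$, and let $G=p+\omega+|y_{>t}|$. If $p<\frac32\sigma(G)$, then*
$$G\le(1+7\alpha)\Gamma_t\qquad\text{and}\qquad-y_{t+1}\ge(1+17\alpha)\sigma(\Gamma_t).$$
*If $c_2=0$, all of this also holds for $F_0(\xi)=\frac12\langle\xi-\xi^*,A(\xi-\xi^*)\rangle$.*

In words, either the known coordinates contain an admissible direction, or the next coordinate alone is one. The proof is in Appendix C.

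We transfer $F_0$ to $\mathcal H$ through the Rademacher functions $\rho_1,\rho_2,\dots$, which are independent random signs on $[0,1]$. Let $e_s=\rho_{2|s|+1}$ for $s\le0$. The functions $e_s$ with $s\in\{1,2,\dots\}\cup\{\infty\}$ are distinct Rademacher functions of even index, to be chosen later. Write $\xi_s=\langle\theta,e_s\rangle$ and $\xi=(\xi_s)_{s\in\mathbb Z}$, and let $\theta_\perp$ be the component of $\theta$ orthogonal to all the $e_s$. Define
$$F(\theta)=F_0(\xi)+\tfrac12(\xi_\infty-\omega)^2+\tfrac{\iota\gamma}2\|\theta_\perp\|^2,\tag{5}$$
where $\iota=1$ in the Hilbert geometry and $\iota=0$ in the entropic geometry.

This function is convex and satisfies Assumption 2. It is $\gamma$-strongly convex if $\iota=1$. It is $1$-smooth in $\mathcal L_2$, and hence in both geometries, because $\|\cdot\|_{\mathcal L_1}\le\|\cdot\|\le\|\cdot\|_\infty$. Finally, $F^*=0$ and $F(0)=\varepsilon_0+\omega^2/2$.

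### 3.2 The Oracle

Fix $k$ with $\varepsilon_k>0$, probabilities $\pi_t\in(0,1]$, and a small $\tau>0$. Let $\tau_s=2^{-s}\tau$ for $s\ge1$, and let $\tau_\infty=\tau/2$. The *level* of $\theta$ is the least $t\ge0$ such that $|\xi_s|\le\tau_s$ for all $s>t$, including $s=\infty$. It is infinite if there is no such $t$.

Let $d(u)=u/\|u\|$ in the Hilbert geometry and $d(u)=\operatorname{sgn}u$ in the entropic geometry, with $d(0)=0$. At a point of level $t<k$, the oracle computes
$$y=\nabla F_0(\xi_{\le t}),\qquad u=\sum_{s\le t}y_se_s+\iota\gamma\Big(\theta-\sum_{s\le t}\xi_se_s\Big),\qquad p=\|u\|,\qquad G=p+\omega+|y_{>t}|.$$
With $\bar G_t=(1+8\alpha)\Gamma_t$, it answers as follows.

- **Case I: $t<k$ and $p\ge\frac32\sigma(G)$.** Return $\Lambda(1.01G)\,d(u)$.
- **Case II: $t<k$ and $p<\frac32\sigma(G)$.** Return $-\Lambda(\bar G_t)e_{t+1}/\pi_t$ with probability $\pi_t$, and $0$ otherwise.
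- **Case III: the level is at least $k$.** Return $\Lambda(\|\nabla F(\theta)\|)\,d(\nabla F(\theta))$.

At the $j$-th call, the coin in Case II is realized as the event $\{U_j\le\pi_t\}$, where the $U_j$ are independent and uniform on $[0,1]$. Define
$$T_0=0,\qquad T_j=T_{j-1}+\mathbf 1\{U_j\le\pi_{T_{j-1}}\}.$$
If $\pi_t\equiv1$, the oracle is deterministic and $T_j=j$.

**Proposition 7.** *For all sufficiently small $\tau$, the following hold.*

*(i) For every choice of the $e_s$, the mean $\bar g$ is an admissible deterministic oracle.*

*(ii) For every $k$-query algorithm, the $e_s$ can be chosen so that, with probability at least $1-2\tau$, the output $\theta$ satisfies*
$$F(\theta)\ge\varepsilon_{T_k}-\tau\sqrt{2\varepsilon_0}\qquad\text{and}\qquad\|\nabla F(\theta)\|\ge\omega-\tau .$$

The proof is in Appendix D.

## 4 Conclusion

For admissible oracles with $c_2>0$ and $c_3^2\ge4c_1$, suitably tuned pseudo mirror descent is minimax optimal to leading order. Assuming that the dual objective is convex does not change the constants.

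These are worst-case statements in infinite dimension. They leave room for faster methods that use function values, a fixed dimension, or the explicit form of a likelihood and its kernel. We have not treated the range $c_1\le c_3^2<4c_1$.

# Appendix

## A Proof of the Upper Bounds

We give the argument in full because constants matter here. In particular, the telescoping step in Appendix I of Yang et al. omits a factor $(2k+1)^2/(k+1)^2$.

Let $E_j=\mathbb E F(\theta^{(j)})-F^*$ and $Q_j=\mathbb E\langle\nabla F(\theta^{(j)}),\bar g(\theta^{(j)})\rangle$, with $\theta^{(0)}=0$. Smoothness and (2) give
$$E_{j+1}\le E_j-\eta_j\Big(1-\frac{L\eta_jc_3^2}2\Big)Q_j+\frac{L\eta_j^2c_2^2}2.\tag{6}$$

**Decreasing step size (Theorem 1).** Set $\Delta_0=\Delta$ and
$$G_j=\sqrt{2\gamma\Delta_j},\qquad\eta_j=\frac{c_1G_j^2}{L\Lambda(G_j)^2}\le\frac1{Lc_3^2},\qquad\Delta_{j+1}=\Delta_j-\frac{\sigma(G_j)^2}{2L}>0 .$$
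Substitute $Q_j\ge2\gamma c_1E_j$ into (6). The resulting coefficient of $E_j$ is at least $1-\gamma c_1/(Lc_3^2)>0$. Hence $E_j\le\Delta_j$ implies
$$E_{j+1}\le\Delta_j-\eta_jc_1G_j^2+\tfrac12L\eta_j^2\Lambda(G_j)^2=\Delta_{j+1}.$$
Direct differentiation gives
$$-N'(\varepsilon)=2L\big/\sigma(\sqrt{2\gamma\varepsilon})^2,\tag{7}$$
which decreases in $\varepsilon$. Therefore $N(\Delta_{j+1})\ge N(\Delta_j)+1$, and $E_k\le\varepsilon$ as soon as $k\ge N(\varepsilon)$.

**Constant step size (Theorem 3).** Take $\eta=\sqrt{2\Delta/(Lc_2^2k)}$ and sum (6). For large $k$,
$$\frac1k\sum_{j<k}Q_j\le\frac{2\Delta}{k\eta(1-L\eta c_3^2/2)}=(1+o(1))\,c_2\sqrt{2L\Delta/k}.$$
By (2), this also bounds the average of $c_1\mathbb E\|\nabla F(\theta^{(j)})\|^2$. □

## B Proof of Lemma 5

Parametrize the circle by $z=(1+i\nu)/(1-i\nu)$ with $\nu\in\mathbb R$. The uniform measure becomes $\mathrm d\nu/(\pi(1+\nu^2))$, and
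$$|1-z|^2=\frac{4\nu^2}{1+\nu^2},\qquad|\psi(z)|^2=\frac{\nu^2+a^2\delta^2}{\nu^2+\delta^2},\qquad|\psi(z)-a|\le\frac{|\nu|}\delta .$$
We also use $\ell\ge2$ and $\gamma/a=a^{\beta-1}=e^{(\ell-2)/(\ell-1)}\le e$.

**Proof of (i).** We have $b_0=1/r(0)\ge1$. By Parseval's identity,
$$\sum_jb_j^2-1\le\frac2\pi\int_0^\infty\Big[\Big(1+\frac{\delta^2}{\nu^2}\Big)^{\beta/2}-1\Big]\mathrm d\nu\le\frac2\pi\Big[\int_0^\delta\Big(\frac\delta\nu\Big)^\beta\mathrm d\nu+\int_\delta^\infty\frac{\delta^2}{2\nu^2}\mathrm d\nu\Big].$$
The right-hand side equals $\frac2\pi(\ell+\frac12)\delta\le\ell\delta$.

**Proof of (ii).** The squared norm of $\tilde r$ is
$$\frac1{2\pi}\int_0^\infty|r(z)-\sqrt\gamma|^2\,\nu^{-2}\,\mathrm d\nu .$$
On the disc with diameter $[a,1]$, the derivative of $\zeta\mapsto\zeta^{\beta/2}$ has modulus at most $\sqrt\gamma/(2a)$. Thus $|r(z)-\sqrt\gamma|\le\sqrt\gamma\,\nu/(2a\delta)$, and the integral over $[0,a\delta]$ is at most $\gamma/(4a\delta)\le e/(4\delta)$.

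For $\nu\ge a\delta$, we use $|r(z)-\sqrt\gamma|^2\le4|r(z)|^2\le4\sqrt2(\nu/\delta)^\beta$. The integral over this range is at most $4\sqrt2\,\ell a^{\beta-1}/\delta$. Altogether, the squared norm is at most
$$\frac{e}{2\pi\delta}\Big(\frac14+4\sqrt2\,\ell\Big)\le\frac{4\ell}\delta.$$

**Proof of (iii).** Let $h=\gamma+1/\lambda\in(\gamma,\infty]$ and $m=(r^{-2}+1/h)^{-1}$. The function $m$ is analytic near the closed disc, has real coefficients, and takes values in the sector $|\arg\zeta|\le\beta\pi/2$. Since $\cos(\beta\pi/2)\ge1/\ell$, we have $\operatorname{Re}m(z)\ge|m(z)|/\ell$.

On the circle, both $|m(z)|$ and the symbol $A_\lambda(z)$ lie between $\frac12\min\{|r(z)|^2,h\}$ and $\min\{|r(z)|^2,h\}$. Let $M$ be the adjoint of multiplication by $m$. Then
$$\langle Mv,A_\lambda v\rangle=\int\operatorname{Re}m(z)\,A_\lambda(z)\,|v(z)|^2\ge\frac1{2\ell}\max\{|Mv|^2,|A_\lambda v|^2\}\ge\frac1{2\ell}|Mv|\,|A_\lambda v| .$$
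Because $m$ is analytic, $Mv\in V_t$. The left-hand side is therefore at most $|Mv|\,|(A_\lambda v)_{\le t}|$. Since $M$ is invertible, the claim follows. □

## C Proof of Proposition 6

### C.1 A Technical Lemma

**Lemma 8.** *The function $F_0$ is $1$-smooth and $\gamma$-strongly convex, and its minimum is $0$. For $v=\xi-\xi^*$, we have $|\nabla\Psi(v)|\le B$ and $\nabla F_0(\xi)=A_\lambda v$ for some $\lambda\ge0$, with $\lambda=0$ whenever $|\nabla F_0(\xi)|<B$. If $|Av|\le B$, then $F_0(\xi)=\frac12\langle v,Av\rangle$ and $\nabla F_0(\xi)=Av$.*

*Proof.* The minimum defining $\Psi$ is attained, because its objective is convex, continuous and coercive. Put $y'=(A-\gamma)(v-v')$. Optimality of $v'$ means that $|y'|\le B$ and $v'=\lambda y'$ for some $\lambda\ge0$, where $\lambda>0$ only if $|y'|=B$. Solving for $y'$ gives $y'=(A_\lambda-\gamma)v$.

The function $\Psi$ is convex and nonnegative, and $\Psi(0)=0$. Using the same $v'$ at $v+h$ yields
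$$\Psi(v+h)\le\Psi(v)+\langle y',h\rangle+\tfrac12(1-\gamma)|h|^2.$$
Hence $\Psi$ is $(1-\gamma)$-smooth with $\nabla\Psi(v)=y'$, and $\nabla F_0(\xi)=A_\lambda v$.

Comparing symbols gives $|y'|\le|A_\lambda v|$, so $|\nabla F_0(\xi)|<B$ forces $\lambda=0$. Finally, $|Av|\le B$ implies $|(A-\gamma)v|\le B$, in which case $v'=0$ is optimal. □

### C.2 The Main Proof

**Restricted minimizers.** Let $\xi^t=(R^\top)^{-1}w_{\le t}\in V_t$. Then
$$A(\xi^t-\xi^*)=-Rw_{>t},$$
and this sequence is supported on indices $s>t$.

Because $w$ is nonincreasing on positive indices, the sequence $(1-z)w_{>t}$ has $\ell_1$-norm $2w_{t+1}$. Write $r=\sqrt\gamma+(1-z)\tilde r$. Young's inequality and Lemma 5(ii) give
$$D_t:=\omega+|Rw_{>t}|\le\omega+\sqrt{2\gamma\varepsilon_t}+4w_{t+1}\sqrt{\ell/\delta}\le(1+4\alpha)\Gamma_t.\tag{8}$$
The last step uses $w_{t+1}\le1.2\,\delta\Gamma_t$ and $\ell\delta\le\alpha^2/2$. In particular, $D_t\le B/10$ and $(2\ell+1)D_t\le B/2$.

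By Lemma 8, $\nabla F_0(\xi^t)=-Rw_{>t}$, which is orthogonal to $V_t$. So $\xi^t$ minimizes $F_0$ on $V_t$, with value $\frac12|w_{>t}|^2=\varepsilon_t$. Since $\xi^0=0$, the first part of the proposition follows.

**Bounds on the unseen part of the gradient.** Let $\xi\in V_t$ and $q=\omega+|y_{>t}|$, so that $G=p+q$.

First, $y=\gamma(\xi-\xi^*)+\nabla\Psi(\xi-\xi^*)$. Moreover $(\xi-\xi^*)_{>t}=(\xi^t-\xi^*)_{>t}$ and $\gamma|\xi^t-\xi^*|\le|Rw_{>t}|$. Hence
$$q\le D_t+B\le1.1B.\tag{9}$$

Next, write $y=A_\lambda(\xi-\xi^t)+y''$ with $y''=A_\lambda(\xi^t-\xi^*)$. Comparing symbols gives $|y''|\le|Rw_{>t}|$. By Lemma 5(iii),
$$q\le D_t+2\ell\big(p+|y''_{\le t}|\big).$$
If $\lambda=0$, then $y''_{\le t}=0$. Consequently,
$$G\le3\ell p+B/2\quad\text{always},\qquad G\le3\ell p+D_t\quad\text{if }\lambda=0.\tag{10}$$

**The size of the gradient.** Suppose $p<\frac32\sigma(G)$. Then $p\le\frac34G$, so (9) gives $G\le4q\le50\ell\Gamma_0$. It follows that $\sigma(G)\le50\ell\delta G$, and therefore
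$$3\ell p\le225\alpha^2G\le2.25\,\alpha G.\tag{11}$$
The first bound in (10) now gives $|y|\le G<B$, so $\lambda=0$ by Lemma 8. The second bound in (10), together with (8), gives
$$G\le\frac{1+4\alpha}{1-2.25\alpha}\,\Gamma_t\le(1+7\alpha)\Gamma_t .$$

**The next coordinate.** Since $\varepsilon_{t+1}>0$, we have $w_{t+1}=(1+20\alpha)\sigma(\Gamma_t)$. Thus
$$p\le\tfrac32(1+7\alpha)^2\sigma(\Gamma_t)\le\tfrac32w_{t+1}.$$
Since $\lambda=0$, we have $R^{-1}y=R^\top\xi-w$, where $R^\top\xi\in V_t$. Coordinate $t+1$ of this identity reads
$$b_0y_{t+1}+\sum_{j\ge1}b_jy_{t+1-j}=-w_{t+1}.$$
By Lemma 5(i), $1\le b_0\le1+\alpha^2/4$, and the sum has absolute value at most $\alpha p/\sqrt2\le1.1\,\alpha w_{t+1}$. Hence
$$-y_{t+1}\ge(1-2\alpha)w_{t+1}\ge(1+17\alpha)\sigma(\Gamma_t).$$

**The quadratic case.** Here $\lambda=0$ everywhere. When $c_2=0$ we have $\sigma(G)=\delta G$, which gives (11) without using (9). The rest of the proof is unchanged. □

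## D Proof of Proposition 7

### D.1 Verification of Admissibility

We check the hypotheses of (3) in each case. We use the inequality of Szarek [1976]: every $u$ in the closed span of the Rademacher functions satisfies $\|u\|_{\mathcal L_1}\ge\|u\|/\sqrt2$. In the entropic geometry, both $u$ and $\nabla F(\theta)$ lie in this span. So in both geometries, and for either function,
$$\|d(u)\|\le\|d(u)\|_{\sharp,*}\le1,\qquad\langle d(u),u\rangle\ge\|u\|/\sqrt2 .$$

**Case III.** The claim follows at once from $\sigma(G)\le G/2$.

For the other two cases, let $\theta$ have level $t<k$. Let $\tilde\theta$ be obtained from $\theta$ by deleting its components along $e_s$ for all $s>t$, including $s=\infty$. Then $\|\theta-\tilde\theta\|\le\tau$, and
$$\nabla F(\tilde\theta)=u-\iota\gamma(\theta-\tilde\theta)+u',\qquad u'=\sum_{t<s<\infty}y_se_s-\omega e_\infty .$$
By smoothness,
$$\|\nabla F(\theta)-u-u'\|\le2\tau,\qquad\|\nabla F(\theta)\|\le G+2\tau,\qquad\langle\nabla F(\theta),e_{t+1}\rangle\le y_{t+1}+\tau.\tag{12}$$
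Also $p\ge|y_{\le t}|$. Strong convexity of $F_0$ and Proposition 6 therefore give $G\ge|y|\ge G_{\min}:=\sqrt{2\gamma\varepsilon_k}>0$.

**Case I.** In the entropic geometry, $d(u)$ is a function of $(e_s)_{s\le t}$, so $\langle d(u),u'\rangle=0$ by independence. In the Hilbert geometry, $\langle u,u'\rangle=\gamma\langle\theta-\tilde\theta,u'\rangle$, so
$$|\langle d(u),u'\rangle|\le\tau G/p\le\tau G_{\min}/\sigma(G_{\min}).$$
Since $p/\sqrt2\ge1.06\,\sigma(G)$, (12) gives, in both geometries,
$$\langle d(u),\nabla F(\theta)\rangle\ge1.06\,\sigma(G)-\tau\big(2+G_{\min}/\sigma(G_{\min})\big).$$
For small $\tau$, the right-hand side is at least $1.03\,\sigma(G)\ge\sigma(1.01G)$, and $\|\nabla F(\theta)\|\le1.01G$. So (3) applies.

**Case II.** The mean answer is $-\Lambda(\bar G_t)e_{t+1}$, and $\|e_{t+1}\|_{\sharp,*}=1$. By Proposition 6 and (12),
$$\|\nabla F(\theta)\|\le(1+7\alpha)\Gamma_t+2\tau,\qquad\langle-e_{t+1},\nabla F(\theta)\rangle\ge(1+17\alpha)\sigma(\Gamma_t)-\tau .$$
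We have $\sigma(\bar G_t)\le(1+8\alpha)^2\sigma(\Gamma_t)$ and $(1+8\alpha)^2<1+17\alpha$. So (3) applies with $\bar G=\bar G_t$ for small $\tau$.

The required smallness of $\tau$ depends only on $\alpha$, $\sigma$ and $G_{\min}$, and not on $\theta$ or the $e_s$. This proves (i).

### D.2 Hiding the Coordinates

Fix an algorithm. We define a *simulated run*, with queries $\hat\theta_1,\dots,\hat\theta_k$ and output $\hat\theta_{k+1}$. It uses the same seed and the same $U_j$ as the real run. At call $j$, the simulated oracle determines the level by testing only the coordinates $1\le s\le T_{j-1}$. This gives a level $t\le T_{j-1}<k$, and the oracle then answers by Case I or Case II.

The choice between the cases, and the answer in Case I, depend only on the query and on $(e_s)_{s\le t}$. The answer in Case II involves $e_{t+1}$ only if $U_j\le\pi_t$, and then $t+1\le T_j$. By induction, on the event $\{T_{j-1}<s\}$, the point $\hat\theta_j$ is determined by the seed, the uniform variables, and $(e_i)_{i<s}$.

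Choose the $e_s$ in the order $s=1,\dots,k,\infty,k+1,k+2,\dots$. When $e_s$ is to be chosen, the random functions $\hat\theta_j\mathbf 1\{T_{j-1}<s\}$, $j\le k+1$, are already defined. By Bessel's inequality, their inner products with $\rho_n$ tend to zero almost surely as $n\to\infty$. We may therefore take $e_s=\rho_n$, with $n$ even, unused, and so large that
$$\mathbb P\big(|\langle\hat\theta_j,e_s\rangle|>\tau_s\text{ for some }j\le k+1\text{ with }T_{j-1}<s\big)\le\tau_s .$$

With probability at least $1-2\tau$, none of these events occurs. In that case every simulated level is the true level, so the real and simulated runs coincide by induction. The output $\theta$ then has level at most $T_k$.

Thus $\theta$ is within distance $\tau$ of a point whose coordinate sequence lies in $V_{T_k}$. At that point, $F\ge\varepsilon_{T_k}$. Since $F$ is nonnegative and $1$-smooth, $\|\nabla F\|^2\le2F$, so $\sqrt{2F}$ is $1$-Lipschitz. Hence $F(\theta)\ge\varepsilon_{T_k}-\tau\sqrt{2\varepsilon_0}$. Finally, $\|\nabla F(\theta)\|\ge|\xi_\infty-\omega|\ge\omega-\tau$. □

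## E Proof of the Lower Bounds

### E.1 Proof of Theorems 1 and 4

Both lower bounds are trivial if $\ell\sqrt\delta\ge1/100$, so assume otherwise. Take $\omega=0$ and $\varepsilon_0=\Delta$. Then (4) gives $\varepsilon_{t+1}\ge(1-2\delta^2)\varepsilon_t>0$ for all $t$.

**The instance for Theorem 1.** Take $\pi_t\equiv1$. By Proposition 7(i), the oracle is deterministic and admissible.

**The instance for Theorem 4.** Carry out Section 3 with $c_2$ replaced by $0$ and with the quadratic $F_0$. That is, use $\Lambda_0(G)=\sqrt{c_1}\,c_3G$ and $\sigma_0(G)=\delta G$ in place of $\Lambda$ and $\sigma$. Below, $\Lambda$, $\sigma$ and $N$ keep the actual value of $c_2$. Take
$$\pi_t=\frac{\Lambda_0(\bar G_t)^2}{\Lambda(\bar G_t)^2}=\frac{\sigma(\bar G_t)^2}{\sigma_0(\bar G_t)^2}.$$
By Proposition 7(i), $\bar g$ satisfies (2) with $c_2=0$. The answer is random only in Case II. There it is a scalar multiple of $e_{t+1}$, and
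$$\mathbb E\|g-\bar g\|_{\sharp,*}^2=\Lambda_0(\bar G_t)^2(\pi_t^{-1}-1)=c_2^2,\qquad\mathbb E\|g\|_{\sharp,*}^2=\|\bar g\|_{\sharp,*}^2+c_2^2.$$
So the oracle meets all the requirements of Theorem 4.

**Counting queries.** In both instances,
$$\pi_tw_{t+1}^2\le(1+20\alpha)^2(1+8\alpha)^2\sigma(\Gamma_t)^2,$$
and
$$\sigma(\Gamma_{t+1})^2\ge(\varepsilon_{t+1}/\varepsilon_t)^2\sigma(\Gamma_t)^2\ge(1-\alpha)\sigma(\Gamma_t)^2.$$
By (7),
$$\pi_t\big(N(\varepsilon_{t+1})-N(\varepsilon_t)\big)\le\frac{\pi_tw_{t+1}^2}{\sigma(\Gamma_{t+1})^2}\le\frac{(1+20\alpha)^2(1+8\alpha)^2}{1-\alpha}\le\frac1{1-57\alpha}.$$
The left-hand side is the expected increment of $N(\varepsilon_{T_j})$ in one step, given $T_{j-1}=t$. The function $N$ is convex and $N(\varepsilon_0)=0$, so Jensen's inequality yields
$$N(\mathbb E\,\varepsilon_{T_k})\le\mathbb E\,N(\varepsilon_{T_k})\le\frac k{1-57\alpha}.$$
If $k<(1-100\alpha)N(\varepsilon)$, it follows that $\mathbb E\,\varepsilon_{T_k}>\varepsilon$. By Proposition 7(ii), every $k$-query algorithm has, on some instance, expected error at least
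$$\mathbb E\,\varepsilon_{T_k}-\tau\sqrt{2\Delta}-2\tau\Delta.$$
This exceeds $\varepsilon$ for small $\tau$. □

### E.2 Proof of Corollary 2

Let $C=c_2^2/(2\gamma^2c_1^2)$. Since $N(\varepsilon)\sim C/\varepsilon$ as $\varepsilon\to0$, the upper bound in Theorem 1 gives $\limsup kR_k\le C$.

For the lower bound, fix $\chi\in(0,1)$. Apply Theorem 1 with target $\varepsilon=\chi C/k$ and with initial gap $k^{-1/2}$, which is at most $\Delta$ for large $k$. Then $\delta=\mathcal O(k^{-1/4})$, while $\ell$ is fixed. The number of queries required is at least
$$(1-o(1))\big(k/\chi-C\sqrt k\big),$$
which exceeds $k$ for large $k$. Thus $R_k\ge\chi C/k$ eventually. Let $\chi\uparrow1$. □

### E.3 Proof of Theorem 3

Fix $\chi\in(0,1)$. For large $k$, use Section 3 with
$$\gamma=\frac1k,\qquad\omega^2=\frac{\chi c_2}{c_1}\sqrt{\frac{2\Delta}k},\qquad\varepsilon_0=\Delta-\frac{\omega^2}2,\qquad\pi_t\equiv1 .$$
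Then $F(0)-F^*=\Delta$ and $\Gamma_0=(1+o(1))\omega$. Moreover $\delta\le c_1\Gamma_0/c_2=\mathcal O(k^{-1/4})$ and $\ell=2+\log k$, so $\alpha\to0$.

Since $\sigma(\Gamma_t)\le c_1\Gamma_0^2/c_2$, (4) gives
$$\varepsilon_0-\varepsilon_k\le\frac k2(1+20\alpha)^2\frac{c_1^2\Gamma_0^4}{c_2^2}=(1+o(1))\chi^2\Delta .$$
Hence $\varepsilon_k>0$ for large $k$, and Proposition 7 applies. For every algorithm, there is a convex objective with a deterministic admissible oracle on which the output satisfies
$$\mathbb E\langle\nabla F,\bar g\rangle\ge c_1\mathbb E\|\nabla F\|^2\ge c_1(1-2\tau)(\omega-\tau)^2 .$$
Letting $\tau\downarrow0$ shows that both minimax values are at least $c_1\omega^2=\chi c_2\sqrt{2\Delta/k}$. Letting $\chi\uparrow1$ matches the upper bound of Appendix A. □
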